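# Dependent edge deletions defeat tree correlation testing at large degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two graphs subsampled from a sparse Erdős–Rényi graph of large constant degree $\lambda$ can be partially aligned by tree correlation tests when their correlation is above Otter's threshold. We show that this depends on the edges being deleted independently. We construct a dependent rule which removes only a fraction $O(\log\lambda/\sqrt\lambda)$ of the edges and outputs an exact Erdős–Rényi graph. For the resulting pair, no one-sided tree test exists. Moreover, for some $\varepsilon=\varepsilon(\lambda)>0$, node signatures of $n^\varepsilon$ bits give vanishing overlap, and polynomials of degree $n^\varepsilon$ cannot strongly separate the pair from independent graphs.**

**In the subgraph case, the deleted fraction is optimal up to a factor $O(\sqrt{\log\lambda})$. If it is at most $\frac14\sqrt{\log\lambda/\lambda}$, one polynomial-time algorithm achieves one-sided partial alignment for every rule with Erdős–Rényi output.**

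***Index Terms*—graph alignment, subgraph isomorphism, tree correlation testing, quiet planting**

## I. Introduction

Graph alignment asks for the hidden correspondence between the nodes of two similar graphs. When one graph is contained in the other, it is a planted form of the subgraph isomorphism problem. In the standard model, both graphs are subsampled from an Erdős–Rényi parent of average degree $\lambda$.

For sparse graphs, the known efficient methods compare trees. Ganassali, Massoulié and Lelarge [3] reduce partial alignment to a correlation test on Galton–Watson trees through their algorithm *MPAlign*. Maier and Massoulié [1] extend the reduction to unequal retention probabilities $s,s'$, including the subgraph case $s=1$. The required test exists if $ss'$ exceeds Otter's constant $\alpha\approx0.338$ and $\lambda$ is large, and it does not exist if $ss'\le\alpha$ [2], [4]. The algorithms of [5], [6] work above the same threshold, and the low-degree lower bounds of [7], [8] hold below it.

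All these results assume independent deletions. Adversarial variants have been studied for corrupted nodes [9] and for dense matrices [10], and robust graph isomorphism is conditionally hard on specially constructed graphs [11]. In community detection, a monotone adversary is known to shift the threshold [12].

We ask whether alignment above Otter's threshold survives dependent deletions when both graphs must remain exactly Erdős–Rényi. Our negative answer is a *quiet planting* in the spirit of [13]. To our knowledge, it gives the first lower bound against tree tests or low-degree polynomials for a pair of Erdős–Rényi graphs with correlation close to one.

### A. Correlated graph model

Fix $s,s'\in(0,1]$ and let $G_0\sim\mathrm{ER}(n,\lambda/n)$. As in the varying edge densities model of [1], the graph $G$ keeps each edge of $G_0$ independently with probability $s$. We change only the second subsampling.

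**Definition 1.** An *admissible rule* is a randomized map from $G_0$ to a spanning subgraph $\tilde G\subseteq G_0$ such that $\tilde G\sim\mathrm{ER}(n,\lambda s'/n)$.

Given $G_0$, the rule is applied independently of $G$. We observe $G$ and $G'=\sigma^*(\tilde G)$, where $\sigma^*$ is an independent uniform permutation.

Independent deletion is admissible. For every admissible rule, each of $G$, $\tilde G$ and $G\cap\tilde G$ has the same law as in [1]. So does the pair $(\mathbb 1_{e\in G},\mathbb 1_{e\in\tilde G})$ for every possible edge $e$.

### B. Goal: Alignment without independent deletions

An estimator $\hat\sigma$ assigns nodes of $G'$ to some of the nodes of $G$. Its overlap $\mathrm{ov}(\sigma^*,\hat\sigma)$ and its error fraction are the numbers of correct and of incorrect assignments, divided by $n$. It achieves *one-sided partial alignment* if, with high probability, the overlap is bounded away from zero and the error fraction is $o(1)$.

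For large fixed $\lambda$ and an absolute constant $C$, we prove two results.

- If $1-s'\ge C\log\lambda/\sqrt\lambda$, an explicit admissible rule defeats one-sided tree tests, short signatures and low-degree polynomials (Theorem 1 and Corollary 1).
- If $s=1$ and $1-s'\le\frac14\sqrt{\log\lambda/\lambda}$, one polynomial-time algorithm achieves one-sided partial alignment for all admissible rules (Theorem 2).

For example, take $s=1$, $s'=0.999$ and $\lambda$ large. Tree testing succeeds under independent deletion and fails under our rule, although the marginals and the edge correlation are identical.

### C. Notations

- Graphs on $[n]$ are identified with their edge sets. We write $|S|$ for the number of edges of $S$ and $V(S)$ for its non-isolated nodes. A *leaf* is a node of degree one.
- $\mathcal N_G(i,d)$ is the rooted subgraph induced by the nodes within distance $d$ of $i$.
- $\mathrm{GW}_\mu$ is the law of the Galton–Watson tree with $\mathrm{Poi}(\mu)$ offspring. The set of finite unlabeled rooted trees of depth at most $d$ is $\mathcal X_d$.
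- Under $H\sim\mathrm{ER}(n,p)$, the functions
$$\psi_S(H)=\prod_{e\in S}\frac{\mathbb 1_{e\in H}-p}{\sqrt{p(1-p)}}$$
form an orthonormal basis. We set $\hat f(S)=\mathbb E[f\psi_S]$.

## II. From independent to quiet deletions

We first recall the local structure of sparse graphs, from [1, Lemma 1] and [2, Lemmas 3.2 and 3.3].

**Lemma 1.** *Fix $\mu>1$ and $c>0$ with $c\log\mu<1/2$, and let $d\le c\log n$. In $\mathrm{ER}(n,\mu/n)$, the depth-$d$ neighborhoods of two given nodes are within total variation distance $o(1)$ of two independent $\mathrm{GW}_\mu$ trees truncated at depth $d$.*

The following intuition guides the construction. Under independent deletion, the second moment of the likelihood ratio is a sum over unlabeled trees, with weight $ss'$ per edge [2], [4]. Each leaf in this expansion measures a degree fluctuation. These fluctuations have size $\sqrt\lambda$, so few deletions suffice to resample them. Only trees with few leaves should then contribute, and such trees are too few to make the sum diverge.

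**Definition 2** (quiet rule). Let $\delta\in(0,1/2]$ and $s'\le1-\delta$. Set $p_t=e^{-t}\lambda/n$ and let $\pi_t$ be the law $\mathrm{Bin}(n-1,p_t)$. Starting from $G_0$, run the Markov chain $(G_t)_{0\le t\le\delta}$ with the following moves.

1) *Edge moves:* each edge is deleted at rate $1/2$.
2) *Node moves:* for each $b<a$, a node of current degree $a$ keeps a uniformly chosen set of $b$ of its edges, and deletes the others, at rate
$$\frac{(a-b)\,\pi_t(b)}{4(1-p_t)}.$$

Finally, obtain $\tilde G$ by keeping each edge of $G_\delta$ independently with probability $s'e^{\delta}\le1$.

**Lemma 2.** *For every $t$, the graph $G_t$ has law $P_t:=\mathrm{ER}(n,p_t)$. In particular, the quiet rule is admissible.*

*Proof.* We check that $P_t$ solves the forward equation. With $p=p_t$,
$$\frac{d}{dt}P_t(H)=-\frac{|H|-\binom n2p}{1-p}\,P_t(H).\tag{1}$$
The net flow into $H$ due to edge moves is
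$$\frac12\Big[\Big(\binom n2-|H|\Big)\frac p{1-p}-|H|\Big]P_t(H),$$
which is half of (1).

For the moves at a node $u$, condition on all edges away from $u$. The flow from degree $a$ to degree $b$ is $(a-b)_+\pi_t(a)\pi_t(b)/(4(1-p))$. Before and after the move, the neighbor set is uniform given its size. The net flow into $H$ is therefore
$$P_t(H)\sum_b\frac{(b-\deg_H u)\,\pi_t(b)}{4(1-p)}=-\frac{\deg_Hu-(n-1)p}{4(1-p)}\,P_t(H).$$
Summing over $u$ gives the other half of (1). □

We compare two laws for $(G,\tilde G)$.

*a) Independent model $\mathbb P_0$:* The graphs are independent, with laws $\mathrm{ER}(n,\lambda s/n)$ and $\mathrm{ER}(n,\lambda s'/n)$.

*b) Quiet model $\mathbb P_1$:* The graphs are sampled as in Section I-A, using the quiet rule.

The next definition lets us treat several kinds of algorithms at once. Node $1$ plays the role of the root.

**Definition 3.** A *feature* is a real function of a graph on $[n]$ which is invariant under the permutations fixing node $1$. A *score of rank at most $m$* is a function
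$$F(G,\tilde G)=\sum_{a=1}^m f_a(G)\,g_a(\tilde G),$$
where all $f_a,g_a$ are features.

Features need not be local or efficiently computable.

## III. Conditions for non-testability

Our main theorem bounds the value of a low-rank score at a correctly matched pair by its size under independence.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Fix $\delta\in(0,1/2]$, $s\in(0,1]$ and $s'\in(0,1-\delta]$. Let $\lambda$, which may depend on $n$, satisfy*
$$\sqrt\lambda\ge C\delta^{-1}\log(1/\delta),\qquad\log\lambda=o(\log n),\tag{2}$$
*and set $\gamma=c\delta/\log\lambda$. There is a constant $B=B(\delta)$ such that, for large $n$, some permutation-invariant set $\mathcal G$ of graphs satisfies $\mathbb P_1(G_0\notin\mathcal G)\le n^{-1/3}$ and*
$$\big|\mathbb E_1[F(G,\tilde G)\,\mathbb 1_{G_0\in\mathcal G}]\big|\le B\;\mathbb E_0[F^2]^{1/2}\tag{3}$$
*for all scores $F$ of rank at most $\exp(n^\gamma)$.*

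For large fixed $\lambda$, condition (2) holds with $\delta=C\log\lambda/\sqrt\lambda$.

For fixed $\lambda$, the pairs $(\mathcal N_G(1,d),\mathcal N_{\tilde G}(1,d))$ are tight by Lemma 1. Take any subsequence along which they converge in law under $\mathbb P_1$ for every $d$, and call the limits $\mathbb P_{1,d}$. Let $\mathbb P_{0,d}$ be $\mathrm{GW}_{\lambda s}\times\mathrm{GW}_{\lambda s'}$ truncated at depth $d$, and let $L_d=\mathbb P_{1,d}/\mathbb P_{0,d}$. As in [1], a sequence of tests is *one-sided* if its type-I error vanishes as $d\to\infty$ while its power stays bounded away from zero.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold in the quiet model.*

*(i) If $\lambda$ is fixed, then $\mathbb E_{0,d}[L_d^2]\le B^2$ for all $d$, and there is no one-sided test.*

*(ii) Let $\hat\sigma(i)=\Psi(\xi(G,i),G')$, where $\Psi$ and the signature $\xi$ are arbitrary functions and $\xi$ takes at most $\exp(n^\gamma)$ values. Then $\mathbb E_1[\mathrm{ov}(\sigma^*,\hat\sigma)]=O(n^{-1/3})$.*

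*(iii) No sequence of polynomials $f(G,G')$ of degree at most $n^{\gamma/2}$ in the edge indicators strongly separates the models, that is, satisfies*
$$\mathrm{Var}_0f+\mathrm{Var}_1f=o\big((\mathbb E_1f-\mathbb E_0f)^2\big),\qquad \mathbb E_1f\ne\mathbb E_0f.$$

**Remark 1** (MPAlign). Let $\lambda$ be fixed and $d\le\gamma\log n/(2\log\lambda)$. Then $\mathcal N_G(i,d)$ has $O(n^{\gamma/2})$ edges in expectation. Replacing it by a default symbol when it has more than $n^{3\gamma/4}$ edges gives a signature covered by (ii), and affects $o(n)$ nodes with high probability. Apply (ii) to the estimator which assigns $j$ to $i$ when $j$ is the only partner accepted for $i$. It follows that MPAlign cannot achieve one-sided partial alignment at these depths, whichever tree test it uses.

**Remark 2.** Some restriction on the scores is necessary. Let $s=1$ and let $\lambda$ be fixed with $\lambda s'>2$. Under $\mathbb P_1$, the graph $G'$ always embeds in $G$. Under $\mathbb P_0$, it embeds with conditional probability at most $n!\,(\lambda/n)^{|G'|}$, which tends to zero in probability. Exhaustive search thus distinguishes the models.

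To prove Theorem 1, we show that the chain contracts all but a few features quickly. We assume (2) and take $n$ large for the rest of this section.

### A. Properties of the Dirichlet form

Fix $t\in[0,\delta]$. Norms and Fourier coefficients refer to $P_t$. If $r_t$ denotes the transition rates, the Dirichlet form of the chain is
$$\mathcal E_t(f)=\sum_{H,H'}P_t(H)\,r_t(H,H')\,\big(f(H)-f(H')\big)^2.$$

Given a node $u$, sample the edges away from $u$ according to $P_t$ and order the other nodes uniformly at random. Let $H_a$ be the graph in which $u$ is joined to the first $a$ of them. With independent $a,b\sim\pi_t$, define
$$\mathcal V_u(f)=\mathbb E\big[|a-b|\,(f(H_a)-f(H_b))^2\big],\qquad \mathcal I_u(f)=\sum_S\deg_S(u)\,\hat f(S)^2,$$
$$\mathcal A_u(f)=\sum_T\frac1{n(\deg_Tu+1)}\Big(\sum_{v\ne u:\,uv\notin T}\hat f(T+uv)\Big)^2.$$

Put $\mathcal I(f)=\sum_S|S|\hat f(S)^2=\frac12\sum_u\mathcal I_u(f)$. Edge moves contribute $\mathcal I(f)/(2(1-p_t))$ to $\mathcal E_t(f)$, and the moves at $u$ contribute $\mathcal V_u(f)/(8(1-p_t))$. Hence
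$$\mathcal E_t(f)\ge\frac14\mathcal I(f)+\frac18\sum_u\big(\mathcal V_u(f)+\mathcal I_u(f)\big).\tag{4}$$

The next lemma, proved in Appendix A, expresses that degrees are resampled at a rate of order $\sqrt\lambda$.

**Lemma 3.** *There is an absolute constant $C_1$ such that $\sqrt\lambda\,\mathcal A_u(f)\le C_1(\mathcal V_u(f)+\mathcal I_u(f))$ for all $f$ and $u$.*

For features, the forms $\mathcal A_u$ count leaves. Let $j_S(u)$ be the number of leaves of $S$, other than node $1$, which are adjacent to $u$. With $J=n^{1/10}$, set
$$\ell(S)=\sum_{u\in V(S)}\frac{j_S(u)}{\deg_Su},\qquad\omega(S)=|S|+\sqrt\lambda\,\ell(S)\,\mathbb 1_{|S|\le J}.$$

**Proposition 1.** *There is an absolute constant $c_0\in(0,1]$ such that every feature $f$ satisfies*
$$\mathcal E_t(f)\ge c_0\sum_S\omega(S)\hat f(S)^2.$$

*Proof.* Fix $u$ and $T$ with $|T|\le J-1$. Call $v$ *fresh* if $v\notin V(T)\cup\{1,u\}$. At most $2J$ nodes are not fresh, so at least $n/2$ are. By invariance, $\hat f(T+uv)$ is the same for all fresh $v$. Using $(x+y)^2\ge x^2/2-y^2$ and Cauchy–Schwarz, we get
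$$\Big(\sum_v\hat f(T+uv)\Big)^2\ge\frac n4\sum_{v\text{ fresh}}\hat f(T+uv)^2-2J\sum_v\hat f(T+uv)^2.$$
A set $S$ can be written as $T+uv$ in $\deg_Su$ ways, and $v$ is fresh in $j_S(u)$ of them. Summing over $T$ and $u$, and using $|V(S)|\le2|S|$, gives
$$\sum_u\mathcal A_u(f)\ge\frac14\sum_{|S|\le J}\ell(S)\hat f(S)^2-\frac{4J}n\,\mathcal I(f).$$
Insert this and Lemma 3 into (4). Since $\sqrt\lambda J/n\to0$, the negative term is at most $\mathcal I(f)/8$ in absolute value. □

We now fix the parameters
$$\beta=\frac{c_0\delta}4,\qquad R=\frac{\log n}{4\log(15\lambda)},\qquad D=e^{\beta R/12}\le J.$$
By (2), $R\to\infty$. Call an edge set $K$ *dense* if
$$1\le|K|\le D\quad\text{and}\quad|K|-|V(K)|\ge|K|/R.$$
Call $S$ *sparse* if it has no dense subset.

Excluding dense subgraphs by conditioning is an idea we take from [7]. Our event is
$$\mathcal G=\{H:\Phi(H)\le1/4\},\qquad\Phi(H)=\sum_{K\text{ dense}}2^{|K|}p_0^{|K\setminus H|}.$$
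It is permutation-invariant and closed under edge deletion, so the chain never leaves it.

**Lemma 4.** *We have $P_0(\mathcal G^c)\le n^{-1/3}$. If $f$ vanishes outside $\mathcal G$, then*
$$\sum_{S\text{ not sparse}}\hat f(S)^2\le\tfrac14\|f\|_t^2.$$

*Proof.* The mean of $\Phi$ under $P_0$ is at most $\sum_{K\text{ dense}}(4\lambda/n)^{|K|}$. A dense set with $k$ edges and $v=k-x$ nodes has $x\ge1$ and $k\le Rx$. These sets contribute at most
$$\Big(\frac{en}v\Big)^v\Big(\frac{ev}2\Big)^k\Big(\frac{4\lambda}n\Big)^k\le(15\lambda)^k\Big(\frac Dn\Big)^x\le n^{x/4-9x/10}.$$
There are at most $D^2\le n^{1/5}$ pairs $(k,x)$. The mean is thus at most $n^{-9/20}$, and Markov's inequality gives the first claim.

For the second claim, let $p=p_t\le p_0$ and $H\sim P_t$. For any $K$,
$$\begin{aligned}\sum_{S\supseteq K}\hat f(S)^2&=(p(1-p))^{|K|}\;\mathbb E\Big[\Big(\sum_{T\subseteq K}(-1)^{|K\setminus T|}f\big((H\setminus K)\cup T\big)\Big)^2\Big]\\&\le(2p(1-p))^{|K|}\sum_{T\subseteq K}\frac{\mathbb E[f(H)^2\mathbb 1_{H\cap K=T}]}{p^{|T|}(1-p)^{|K\setminus T|}}\\&\le2^{|K|}\,\mathbb E\big[f(H)^2p_0^{|K\setminus H|}\big].\end{aligned}$$
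The sum over dense $K$ is at most $\mathbb E[f^2\Phi]\le\|f\|_t^2/4$. □

The last ingredient is a count, proved in Appendix B. An *orbit* is a class of edge sets under the permutations fixing node $1$.

**Lemma 5.** *There is a constant $Z=Z(\delta)\ge1$ such that $\sum e^{-\beta\omega(S)}\le Z$, where the sum runs over the orbits of sparse sets with $|S|\le D$.*

### B. Proof of Theorem 1

Let $\mathcal H$ be the space of features which vanish outside $\mathcal G$. Let $\kappa_1(t)\le\kappa_2(t)\le\cdots$ be the eigenvalues of $\mathcal E_t$ on $\mathcal H$, relative to the inner product $\langle\cdot,\cdot\rangle_t$ of $L^2(P_t)$.

*Step 1: There are few small eigenvalues.* We claim that
$$\delta\,\kappa_i(t)\ge2\log(i/Z)\qquad\text{for }i\le\min(\dim\mathcal H,e^{\beta D}).\tag{5}$$
Set $E=2\kappa_i(t)/c_0$, so that (5) reads $i\le Ze^{\beta E}$. This is clear if $E>D$, so assume $E\le D$.

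Let $f$ be a unit vector in the span of the first $i$ eigenvectors. Proposition 1 gives $\sum_S\omega(S)\hat f(S)^2\le E/2$. The sets with $\omega(S)>E$ therefore carry Fourier weight at most $1/2$. By Lemma 4, the non-sparse sets carry weight at most $1/4$. Hence the linear map
$$f\mapsto\big(\hat f(S)\big)_{S\text{ sparse},\ \omega(S)\le E}$$
is injective on this span. Fourier coefficients of features are constant on orbits, and by Lemma 5 at most $Ze^{\beta E}$ orbits occur. This proves (5).

*Step 2: Volumes contract.* The chain is neither reversible nor homogeneous in time. To pass from (5) to singular values, we use the trace formula for volumes, familiar from dimension bounds for attractors [14].

Define $Q:(\mathcal H,\|\cdot\|_\delta)\to(\mathcal H,\|\cdot\|_0)$ by
$$Qg(H)=\mathbb 1_{\mathcal G}(H)\,\mathbb E[g(G_\delta)\mid G_0=H].$$
Let $\rho_1\ge\rho_2\ge\cdots$ be its singular values, extended by zeros. Fix $m\le\min(\dim\mathcal H,e^{\beta D})$ and let $g^1,\dots,g^m$ be leading orthonormal right singular vectors. Put
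$$f^a_t(H)=\mathbb 1_{\mathcal G}(H)\,\mathbb E[g^a(G_\delta)\mid G_t=H].$$

These functions belong to $\mathcal H$, because the chain commutes with relabeling. Let $\mathcal L_t$ be its generator. Since the chain never leaves $\mathcal G$, we have $\partial_tf_t^a=-\mathbb 1_{\mathcal G}\mathcal L_tf_t^a$. This linear differential equation preserves linear independence, so the Gram matrix $\Gamma_t=(\langle f_t^a,f_t^b\rangle_t)_{a,b}$ is invertible. By Lemma 2,
$$\frac d{dt}\langle f^a_t,f^b_t\rangle_t=\mathbb E_{P_t}\big[\mathcal L_t(f_t^af_t^b)-f_t^a\mathcal L_tf_t^b-f_t^b\mathcal L_tf_t^a\big]=\mathcal E_t(f_t^a,f_t^b).$$

It follows that $\frac d{dt}\log\det\Gamma_t=\mathrm{tr}(\Gamma_t^{-1}\dot\Gamma_t)$ is the trace of $\mathcal E_t$ on an $m$-dimensional subspace of $\mathcal H$. By the min-max principle, this trace is at least $\sum_{i\le m}\kappa_i(t)$. Integrating over $[0,\delta]$ and using (5) and $\det\Gamma_\delta=1$, we obtain
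$$\rho_m^{2m}\le\prod_{i\le m}\rho_i^2=\det\Gamma_0\le\frac{Z^{2m}}{(m!)^2}.$$
Thus $\rho_m\le eZ/m$, and
$$\sum_{i\le e^{\beta D}}\rho_i^2\le B^2,\qquad B:=4Z.\tag{6}$$

*Step 3: Conclusion.* Let $F$ have rank $m\le e^{\beta D}$. Its singular value decomposition is $F=\sum_{a\le m}z_af_a(G)g_a(\tilde G)$. Here $(f_a)$ and $(g_a)$ are features, orthonormal for the respective marginals, and $\sum_az_a^2=\mathbb E_0[F^2]$. The maps
$$Uf(H)=\mathbb 1_{\mathcal G}(H)\,\mathbb E[f(G)\mid G_0=H],\qquad U'g(H)=\mathbb 1_{\mathcal G}(H)\,\mathbb E[g(\tilde G)\mid G_\delta=H]$$
send features to $\mathcal H$ and do not increase $L^2$ norms. By conditional independence given $G_0$,
$$\big|\mathbb E_1[F\,\mathbb 1_{G_0\in\mathcal G}]\big|=\Big|\sum_az_a\langle Uf_a,QU'g_a\rangle_0\Big|\le\mathbb E_0[F^2]^{1/2}\Big(\sum_a\|QU'g_a\|_0^2\Big)^{1/2}.$$
The singular values of $QU'$ are at most those of $Q$. As the $g_a$ are orthonormal, the last sum is at most $\sum_{i\le m}\rho_i^2$, and (6) gives (3).

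Finally, $\lambda\ge15$ when $C$ is large, so $D\ge n^{\beta/(96\log\lambda)}$. With $c=c_0/400$, this gives $\beta D\ge n^\gamma$ for large $n$. □

### C. Proof of Corollary 1

*Proof of (i).* For a finite set $A\subset\mathcal X_d^2$, the function $L_d\mathbb 1_A$ of the two neighborhoods is a score of rank at most $|A|$. Passing to the limit in (3) gives
$$\mathbb E_{0,d}[L_d^2\mathbb 1_A]\le B\,\mathbb E_{0,d}[L_d^2\mathbb 1_A]^{1/2}.$$
Letting $A$ increase proves the moment bound. By Cauchy–Schwarz, a test with type-I error $\eta$ has power at most $B\sqrt\eta$. □

In the next two proofs, $\sigma,\sigma'$ are independent uniform permutations. We use that the law of $(G_0,G,\tilde G)$ is invariant under simultaneous relabeling.

*Proof of (ii).* For each signature value $z$, define the features
$$f_z(H)=\mathbb P\big(\xi(\sigma H,\sigma(1))=z\big),\qquad g_z(H)=\mathbb P\big(\Psi(z,\sigma'H)=\sigma'(1)\big).$$
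The score $F=\sum_zf_z(G)g_z(\tilde G)$ takes values in $[0,1]$, and $\mathbb E_1F$ is the expected overlap. Since $\sigma'\tilde G$ is independent of $\sigma'$, we have $\mathbb Eg_z(\tilde G)\le1/n$. Therefore $\mathbb E_0F^2\le\mathbb E_0F\le1/n$, and (3) gives $\mathbb E_1F\le Bn^{-1/2}+n^{-1/3}$. □

*Proof of (iii).* Let $f$ have degree $k\le n^{\gamma/2}$, and set $F(H,H')=\mathbb Ef(\sigma H,\sigma'H')$. The rank of $F$ is at most the number of isomorphism classes of edge sets of size at most $k$. This number is at most $(2k^2+1)^k\le\exp(n^\gamma)$. Jensen's inequality gives $\mathbb E_0F^2\le\mathbb E_0f^2$, so (3) also holds for $f(G,G')$.

If $f$ strongly separates, normalize it so that $\mathbb E_0f=0$ and $\mathbb E_1f=1$. Both variances then vanish. The left side of (3) tends to $1$ and the right side tends to $0$, a contradiction. □

## IV. Graph alignment algorithm

We now show that slightly fewer deletions cannot hide a subgraph. Let $s=1$, let $\lambda$ be large and fixed, and assume that $\mu:=\lambda s'$ satisfies
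$$\lambda-\tfrac14\sqrt{\lambda\log\lambda}\le\mu\le\lambda.\tag{7}$$
Set
$$h=\big\lceil\lambda+0.7\sqrt{\lambda\log\lambda}\,\big\rceil,\quad\theta=\lambda^{-0.47},\quad k=\lceil\sqrt\lambda\,\rceil,\quad d=\Big\lfloor\frac{\log n}{20\log\lambda}\Big\rfloor.$$
Let $M$ be the largest integer with $\mathbb P(\mathrm{Poi}(\mu)\ge M)\ge d\mu^{-d}$.

A node is *tree-like* if its neighborhood of depth $3d+4$ is a tree. A *leg* at $i$ is a simple path $(i,v_0,\dots,v_d)$ with $\deg v_d\ge M+1$. Its *pattern* is the set $\{0\le r<d:\deg v_r\ge h+2\}$, and the leg is *rich* if its pattern has at least $\theta d$ elements. A *spider* at $i$ is a list of $k+2$ legs with distinct nodes $v_0$. It is rich if all its legs are.

An embedding can only increase degrees, so it preserves spiders and can only enlarge their patterns.

**Algorithm 1** (matching by degree patterns)

**Input:** Graphs $G,G'$ and parameters $\lambda,s'$.

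1. At each tree-like node $j$ of $G'$, choose a rich spider if there is one.
2. For each such $j$, search for a tree-like node $i$ of $G$ with a spider whose patterns contain, leg by leg, those chosen at $j$. If one is found, $j$ *proposes* to it.
3. Whenever $j$ is the only node proposing to $i$, set $\hat\sigma(i)=j$.

**Output:** $\hat\sigma$.

A tree-like node has at most $n$ legs and $k$ is constant, so the running time is polynomial. The two spare legs serve the same purpose as in the dangling tree trick of [3].

**Theorem 2.** *There is $\lambda_0$ such that the following holds for $s=1$, every fixed $\lambda\ge\lambda_0$ and every $s'$ satisfying (7). For every admissible rule, Algorithm 1 has overlap at least $0.99$ and error fraction $o(1)$ with high probability.*

*Proof.* Let $q=\mathbb P(\mathrm{Poi}(\lambda)\ge h)$ and $q'=\mathbb P(\mathrm{Poi}(\mu)\ge h)$. We use the moderate deviation estimate
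$$\mathbb P\big(\mathrm{Poi}(\nu)\ge\nu+z\sqrt\nu\big)=e^{-(1+o(1))z^2/2}\qquad(z\to\infty,\ z=o(\sqrt\nu)).$$
As $\lambda\to\infty$, it gives $q^2=\lambda^{-0.49+o(1)}$ and $q'\ge\lambda^{-0.45125+o(1)}$. For $\lambda\ge\lambda_0$ we thus have
$$q'\ge2\theta,\qquad q^2\le\frac\theta{100},\qquad\log\frac\lambda\mu\le\frac\theta{100},\qquad k\theta\ge60\log\lambda.\tag{8}$$

From now on $\lambda$ is fixed and $n\to\infty$. Since $\mu^M/M!\ge d\mu^{-d}$, we have $M=o(d)$. Maximality of $M$ gives $e^{-\mu}\mu^{M+1}/(M+1)!<d\mu^{-d}$. Hence
$$\mathbb P\big(\mathrm{Bin}(n,\lambda/n)\ge M\big)\le\lambda^M/M!\le\mu^{-d}e^{o(d)}.\tag{9}$$

*Step 1: Most nodes of $G'$ have a rich spider.* Consider a $\mathrm{GW}_\mu$ tree rooted at $v_0$. Call a node of generation $d$ *good* if at least $\theta d$ of its $d$ ancestors have at least $h+1$ children. A size-biased $\mathrm{Poi}(\mu)$ variable has the law of $1+\mathrm{Poi}(\mu)$. So the expected number of nodes of generation $d$ which are not good is
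$$\mu^d\,\mathbb P(\mathrm{Bin}(d,q')<\theta d)=o(\mu^d).$$

On survival, the size of generation $d$ divided by $\mu^d$ has a positive limit almost surely [1, Lemma 2]. There are then at least $\mu^d/\sqrt d$ good nodes with probability $1-o(1)$. Given the first $d$ generations, one of them has at least $M$ children with probability at least $1-e^{-\sqrt d}$.

The survival probability exceeds $1/2$. By Lemma 1 and Poisson thinning, a given node of $G'$ is therefore tree-like and has a rich spider with probability at least
$$\mathbb P(\mathrm{Poi}(\mu/2)\ge k+2)-o(1)\ge0.999,$$
if $\lambda_0$ is large. Lemma 1 also shows that these events have covariance $o(1)$ at distinct nodes. By Chebyshev's inequality, they occur at $0.995n$ nodes or more with high probability.

*Step 2: Rich patterns identify at most one node of $G$.* Suppose that two tree-like nodes $i\ne i'$ of $G$ have spiders whose patterns, leg by leg, share at least $\theta d$ elements.

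If $\mathrm{dist}(i,i')>2d+3$, the spiders are disjoint and no edge joins them. Otherwise both lie in the tree $\mathcal N_G(i,3d+4)$. In that case, discard any pair of corresponding legs in which one leg starts toward the other center. At most two pairs are discarded.

In both cases we can keep $k$ pairs of legs, which together with $i,i'$ form a set $W$ of $2+2k(d+1)$ distinct nodes. The only edges inside $W$ are the edges of the legs and possibly $ii'$. Consequently:

- the last node of each leg has at least $M$ neighbors outside $W$;
- in each pair of legs, there are at least $\theta d$ positions $r<d$ where both nodes have at least $h$ neighbors outside $W$.

For a fixed list $W$, these numbers of outside neighbors are independent of each other and of the edges inside $W$. Each is dominated by $\mathrm{Bin}(n,\lambda/n)$. By (8), the second condition has probability at most $(e(q^2+o(1))/\theta)^{\theta d}\le e^{-2\theta d}$ for each pair. By (8) and (9), the expected number of such configurations is at most
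$$n^2\Big(\lambda^{2(d+1)}\mu^{-2d}e^{o(d)}e^{-2\theta d}\Big)^k\le n^2e^{-k\theta d}=O(1/n).$$
So with high probability no such $i,i'$ exist.

*Step 3: Conclusion.* Step 1 concerns only $G'$ and Step 2 concerns only $G$. Both therefore hold with high probability under every admissible rule.

Let $j=\sigma^*(i)$ have a chosen spider, and let $i$ be tree-like in $G$. The image of this spider makes $i$ a candidate for $j$, and by Step 2 it is the only candidate. By Lemma 1 and Markov's inequality, only $o(n)$ nodes of $G$ fail to be tree-like with high probability. There are thus $o(n)$ wrong proposals and at least $0.995n-o(n)$ correct ones. Each wrong proposal affects one value of $\hat\sigma$, and the theorem follows. □

## V. Conclusion and outlook

The marginals and the edge correlation of two Erdős–Rényi graphs do not determine whether tree correlation testing can align them. In the subgraph case at large degree, tree tests tolerate the independent deletion of any fixed fraction of the edges below $1-\alpha\approx0.66$. Against all admissible rules, we can tolerate a fraction $\frac14\sqrt{\log\lambda/\lambda}$, while a fraction $C\log\lambda/\sqrt\lambda$ defeats all the methods in Corollary 1.

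The factor $\sqrt{\log\lambda}$ between these bounds remains open. Our lower bound is unconditional for scores of limited rank, but it does not cover every polynomial-time algorithm. Finally, the construction deletes edges, and we make no claim about the model of [1] with differing node numbers.

## Appendix

### A. The inequality at a single node

We prove Lemma 3. Constants in $O(\cdot)$ are absolute.

By Parseval's identity, each of $\mathcal A_u,\mathcal V_u,\mathcal I_u$ is an average, over the edges away from $u$, of the corresponding form in the edges at $u$. We may therefore take $f$ on $\{0,1\}^N$ with $N=n-1$, and drop the index $u$. Write $p=p_t\le1/2$, $\pi=\pi_t$ and $\nu=Np$. Then $\nu\ge\lambda/2$, so $\nu$ exceeds any given absolute constant when $C$ in (2) is large.

*Reduction by symmetry.* For $0\le k\le N/2$, let $h_k$ be the function $\prod_{i\le k}(x_{2i-1}-x_{2i})$, normalized in $L^2$. Let $U_k$ be the span of its images under coordinate permutations. We use the classical decomposition of the slices of the cube (see [15]). The $U_k$ are pairwise non-isomorphic, absolutely irreducible representations of $\mathfrak S_N$. Restriction to the slice $\{|x|=a\}$ identifies $\bigoplus_{k\le\min(a,N-a)}U_k$ with the space of all functions on that slice.

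Our three forms are invariant under $\mathfrak S_N$. By Schur's lemma, it suffices to prove the inequality for
$$f(x)=h_k(x)\,g(|x|),$$
with $k$ and $g$ arbitrary. Put $w(a)=\mathbb E[h_k^2\mid|x|=a]$ and $\varphi=g\sqrt w$, so that $\|f\|^2=\mathbb E_\pi\varphi^2$.

*The form $\mathcal I$.* The function $f$ changes sign under each transposition $(2i-1,2i)$ with $i\le k$. Every set in its Fourier support therefore meets all $k$ pairs, and
$$\mathcal I(f)\ge k\|f\|^2.\tag{10}$$

*The form $\mathcal V$.* If $y\le x$ coordinatewise, then $h_k(x)h_k(y)\ge0$, as one checks pair by pair. So for fixed $a,b$ there is $\varrho\in[0,1]$ with
$$\mathbb E\big[(f(H_a)-f(H_b))^2\big]=\varphi(a)^2+\varphi(b)^2-2\varrho\,\varphi(a)\varphi(b)\ge\tfrac12\big(\varphi(a)-\varphi(b)\big)^2.$$

The atoms of $\pi$ are $O(\nu^{-1/2})$. Thus, if $r$ is a small absolute multiple of $\sqrt\nu$, every interval $(a-r,a+r)$ has $\pi$-mass at most $1/4$. Take $a,a',b$ independent with law $\pi$. Given $a,a'$, the variable $b$ is at distance at least $r$ from both with probability at least $1/2$. Hence
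$$\begin{aligned}\mathrm{Var}_\pi\varphi&\le\mathbb E\big[(\varphi(a)-\varphi(a'))^2\,\mathbb 1_{|a-b|\ge r,\,|a'-b|\ge r}\big]\\&\le4\,\mathbb E\big[(\varphi(a)-\varphi(b))^2\,\mathbb 1_{|a-b|\ge r}\big]\le\frac8r\,\mathcal V(f).\end{aligned}\tag{11}$$

*The form $\mathcal A$.* Cauchy–Schwarz gives $\mathcal A(\cdot)\le\|\cdot\|^2$. Moreover, $\sum_{v\notin T}\hat h_k(T+v)=0$ for every $T$, because the nonzero terms cancel in pairs. Subtracting a multiple of $h_k$ therefore does not change $\mathcal A$. With $\bar\varphi=\mathbb E_\pi\varphi$,
$$\mathcal A(f)\le\|f-\bar\varphi h_k\|^2=\mathbb E_\pi(\varphi-\bar\varphi\sqrt w)^2\le2\,\mathrm{Var}_\pi\varphi+2\|f\|^2\,\mathbb E_\pi|1-w|,\tag{12}$$
where we used $\bar\varphi^2\le\|f\|^2$ and $(1-\sqrt w)^2\le|1-w|$.

Tilting the product measure by $h_k^2$ forces exactly one $1$ in each of the $k$ pairs. So $w\pi$ is the law of $k+Y$ with $Y\sim\mathrm{Bin}(N-2k,p)$, whereas $\pi$ is the law of $Y$ plus an independent $\mathrm{Bin}(2k,p)$ variable. By unimodality, a unit shift changes the law of $Y$ in total variation by its largest atom. For $k\le N/4$, this gives
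$$\mathbb E_\pi|1-w|=O(k/\sqrt\nu).$$
For $k>N/4$ the same bound is trivial, as the left side is at most $2$. Together with (10), (11) and (12), it yields $\sqrt\nu\,\mathcal A(f)=O(\mathcal V(f)+\mathcal I(f))$. □

### B. Counting sparse graphs with few leaves

We prove Lemma 5. Put $\Lambda=18\beta^{-1}\log(16/\beta)$. If $C$ in (2) is large, then $\sqrt\lambda\ge\Lambda$.

Define $\bar\ell(S)$ like $\ell(S)$, but allow node $1$ to count as a leaf. Then $\ell\ge\bar\ell-1$. An isomorphism class of edge sets splits into at most $2|S|+1$ orbits, according to the position of node $1$. Let $y=e^{-\beta/3}$. The factors $e^{\beta\Lambda}$ and $(2|S|+1)y^{|S|}$ are bounded in terms of $\delta$, so it suffices to bound
$$\Sigma=\sum y^{2|S|}e^{-\beta\Lambda\bar\ell(S)},$$
where the sum runs over the isomorphism classes of sparse sets with $|S|\le D$.

Let $x$ be the sum, over the components of $S$, of $(\text{edges}-\text{nodes})_+$. The union of the components which contribute to $x$ is not dense. Hence
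$$|S|\ge Rx.\tag{13}$$

*The skeleton.* Reduce $S$ in three steps.

1) Remove the components which are cycles.
2) Remove all leaves in one round, keeping one end of each isolated edge.
3) Suppress each remaining node of degree two which did not lose a leaf.

The result is a multigraph, the *skeleton*, with $v\le2D$ nodes, at most $v+x$ edges and the same value of $x$.

A skeleton node of degree at most two has lost $j\ge1$ leaves. It contributes at least $j/(j+2)\ge1/3$ to $\bar\ell$. The number $v'$ of such nodes is therefore at most $3\bar\ell$. Since $\sum(\deg-2)\le2x$ in the skeleton, there are at most $2v'+2x$ other nodes. Thus $v\le9\bar\ell+2x$, and
$$e^{-\beta\Lambda\bar\ell(S)}\le(\beta^2/256)^{v-2x}.\tag{14}$$

There are at most $8^v(2D)^{2x}$ skeletons with given $v$ and $x$. Indeed, there are at most $4^v$ unlabeled spanning forests. In a component with $v_i$ nodes, adding at most one edge leaves $1+\binom{v_i+1}2\le2^{v_i}$ choices. The remaining $x$ edges can be placed in at most $(2D)^{2x}$ ways.

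*The sum.* The class of $S$ is determined by its skeleton, the lengths of the skeleton edges, the numbers of leaves at the skeleton nodes and the multiset of removed cycle lengths. Let $\Pi=\prod_{j\ge1}(1-y^j)^{-1}<\infty$. Since $(1-y)^{-1}\le4/\beta$, the sum of $y^{|S|}$ over the classes with a given skeleton is at most $\Pi\,(4/\beta)^{2v+x}$. Using (13) for the other factor $y^{|S|}$, and then (14), we get
$$\begin{aligned}\Sigma&\le\Pi\sum_{v,x\ge0}8^v(2D)^{2x}\Big(\frac4\beta\Big)^{2v+x}\Big(\frac{\beta^2}{256}\Big)^{v-2x}y^{Rx}\\&=\Pi\sum_{v\ge0}2^{-v}\sum_{x\ge0}\big(2^{20}\beta^{-5}e^{-\beta R/6}\big)^x.\end{aligned}$$
As $R\to\infty$, this is at most $4\Pi$ for large $n$, a constant depending only on $\delta$. □
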